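# The optimal Markov replacement in filtering with weakly coloured Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system driven by noise with a short correlation time $\tau$ is often filtered by replacing it with a diffusion and solving the Kushner equation of that diffusion. This paper finds an asymptotically optimal replacement and its exact cost. The model is

$$\dot x_t=f(x_t)+\sum_i g_i(x_t)\xi^i_t,\qquad z_t=\int_{t_0}^t h(x_s)\,ds+\eta_t .$$

The $\xi^i$ are independent copies of a stationary Gaussian process, not necessarily Markov, whose covariance has a finite second absolute moment. The coefficients are smooth and bounded with all their derivatives. The Lie brackets of the $g_i$ lie in their span, which is automatic for a single noise. The observation is scalar and covers a finite interval that begins after the signal has started.

An explicit diffusion on the original state space, with a corrected sensor and read-out, gives a filter whose mean square error exceeds the minimum by $\Sigma\tau^3+o(\tau^3)$, with $\Sigma$ explicit. No diffusion model and no recursive filter of any fixed dimension improves on $\Sigma$, if its coefficients and their derivatives stay bounded as $\tau\to0$. Feeding one linear smoothing of the observations into the sensor lowers the excess to $O(\tau^4)$. By contrast, under two non-degeneracy conditions, every $O(\tau)$ correction of the Fokker–Planck operator alone leaves a worst-case excess of order at least $\tau^2$.

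**Key words**: coloured noise, non-Markovian signal, Kushner equation, Markov approximation, Wiener chaos, excess risk.

## 1. Introduction

A differential system forced by noise of positive correlation time is in general not Markov. Following Stratonovich (1963), many authors have derived Fokker–Planck equations that approximate its one-time density when the correlation time is small; see Fox (1986), Hänggi and Jung (1995), and Corso and Busiello (2026). Nagarsheth, Bhatt and Sharma (2019) carried this idea into filtering. They treat the system as stochastically equivalent to the diffusion having Stratonovich's Fokker–Planck equation, and use the Kushner equation of that diffusion. The attraction is that the state need not be enlarged by the noise, which may have no finite-dimensional Markov representation.

A filter, however, depends on the joint law of the signal at many times. Hernández-Machado and San Miguel (1984) showed by a formal expansion that colour already alters the equation for two-time correlations. It is therefore unclear which Markov model should be used for filtering, and how accurate any such model can be.

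The rigorous literature mainly concerns the limit $\tau\to0$ with Markov fast variables. Convergence of the filter was proved by Kushner (1990), Lucic and Heunis (2003), and Beeson *et al.* (2020a). Imkeller *et al.* (2013) and Beeson *et al.* (2020b) obtained rates in the averaging regime, which does not contain forcing of size $\tau^{-1/2}$. The closest study of an optimal reduced model is that of Berry and Harlim (2014). For a linear Gaussian system in the averaging regime, they found reduced parameters that are optimal to second order and also match the equilibrium statistics.

This paper answers both questions for nonlinear systems with Gaussian colour, on a finite horizon and under assumptions (H1)–(H3) below. It constructs a Markov replacement with excess risk $\Sigma\tau^3+o(\tau^3)$. It proves that $\Sigma$ is optimal among all estimators that do not resolve the time scale $\tau$, in the sense of condition (13). It then gives a Kushner equation, still on the original state space, that passes this barrier. Finally, it shows that stochastic equivalence does not in general give a filter that is correct to first order in $\tau$.

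The proofs use Gaussian interpolation (Slepian 1962), the formula of Novikov (1965), the chaos expansion of the filter (Ocone 1983), and a tail estimate of Cass, Litterer and Lyons (2013). Standard facts of filtering and Wiener analysis are taken from Bain and Crisan (2009) and Nualart (2006).

Section 2 states and proves the filtering theorems. Section 3 specializes them to a scalar Duffing system, Section 4 checks the constant on a linear system, and Section 5 concludes. Appendix A proves the expansion of multi-time correlations on which the argument rests.

## 2. Filtering equations for systems driven by Gaussian coloured noise

Fix $0<t_0<T$ and consider

$$\dot x_t=f(x_t)+\sum_{i=1}^m g_i(x_t)\xi_t^i,\qquad x_t\in\mathbb R^d,\quad 0\le t\le T, \tag{1}$$

$$z_t=\int_{t_0}^t h(x_s)\,ds+\eta_t,\qquad t_0\le t\le T. \tag{2}$$

Here $x_0$ has an arbitrary fixed law $\mu$, and $\eta$ is a standard scalar Brownian motion started at $t_0$. The three inputs $x_0,\xi,\eta$ are independent. Taking $t_0>0$ keeps the initial transient out of the observation window. The following assumptions hold throughout.

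**(H1)** The coefficients $f,g_i,h$ and all test functions belong to $C_b^\infty$, the smooth functions bounded together with all their derivatives.

**(H2)** The $\xi^i$ are independent centred stationary Gaussian processes with covariance $R_\tau(u)=\tau^{-1}R(u/\tau)$. The function $R$ is continuous, $\int_{\mathbb R}R=1$, and $\int_{\mathbb R}(1+u^2)|R(u)|\,du<\infty$.

**(H3)** $[g_i,g_j]=\sum_k c_{ij}^kg_k$ with $c_{ij}^k\in C_b^\infty$.

Assumption (H3) holds for a single noise, for commuting fields, and for uniformly elliptic noise.

Let $\mathcal Z_t$ be the observation filtration and put $\pi_t(\phi)=E[\phi(x_t)\mid\mathcal Z_t]$. The *excess risk* of a $\mathcal Z_t$-measurable estimator $\hat\phi$ is

$$E|\phi(x_t)-\hat\phi|^2-E|\phi(x_t)-\pi_t(\phi)|^2=E|\pi_t(\phi)-\hat\phi|^2. \tag{3}$$

The colour enters through

$$K(u)=\int_{|u|}^\infty (v-|u|)R(v)\,dv,\quad K_\tau(u)=\tau K(u/\tau),\quad \kappa=K_\tau(0),\quad \gamma=\tfrac12\Big(K(0)+\int_{\mathbb R}KR\Big). \tag{4}$$

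The number $\kappa$ is the coefficient $\mu_2$ of Nagarsheth *et al.* (2019). Write $\|K\|^2=\int_0^\infty K^2$, which is positive because $K'(0+)=-1/2$. From (H2),

$$|K_\tau|\le C\tau,\qquad |uK_\tau(u)|+\int|K_\tau|\le C\tau^2,\qquad \int_0^\infty K_\tau^2=\tau^3\|K\|^2,\qquad \int|u|K_\tau(u)^2du\le C\tau^4. \tag{5}$$

Constants never depend on $\tau$, which is taken sufficiently small.

### 2.1 The Markov replacement

Put $A=f\cdot\nabla$, $G_i=g_i\cdot\nabla$, $L_0=A+\frac12\sum_iG_i^2$, and $\Gamma(\psi,\chi)=\sum_i(G_i\psi)(G_i\chi)$. The *white-noise model* is the diffusion $X$ with generator $L_0$ and initial law $\mu$, observed through $h$.

For a vector field $O$, or a function regarded as a multiplication operator, define

$$\Delta O=\sum_i[G_i,[G_i,O]],\qquad O^\diamond=O-\frac\kappa2\Delta O. \tag{6}$$

For a function, $\Delta\psi=\sum_iG_i^2\psi$. Put

$$B_k=\sum_{i,j,l}c_{ij}^kc_{ij}^lG_l,\qquad B_0=\sum_{i,j}[G_i,G_j]^2-\frac12\sum_k(G_kB_k+B_kG_k).$$

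By (H3), the second-order terms of $B_0$ cancel, so $B_0$ is a vector field. Hence

$$\bar L=A^\diamond-\frac{\gamma\tau}2B_0+\frac12\sum_{k=1}^m\Big(G_k^\diamond-\frac{\gamma\tau}2B_k\Big)^2 \tag{7}$$

generates a diffusion. Coefficientwise in $C_b^\infty$ we have $\bar L=L_0+\tau L_1+O(\tau^2)$, where

$$L_1=-\frac{K(0)}2N-\frac\gamma2\sum_{i,j}[G_i,G_j]^2,\qquad N=\Delta A+\frac12\sum_j\big(G_j(\Delta G_j)+(\Delta G_j)G_j\big). \tag{8}$$

The *Markov replacement* is the diffusion $\bar X$ with generator $\bar L$, started at time $\kappa$ from $x_0+\kappa f(x_0)$, and observed through $h^\diamond$.

Let $\Lambda_t(a)=\exp(\int_{t_0}^ta\,dz-\frac12\int_{t_0}^ta^2ds)$. Write $\mathbf E$ for integration over the path of a model, with $z$ held fixed. Define

$$\bar\rho_t(\psi)=\mathbf E\big[\psi(\bar X_t)\Lambda_t(h^\diamond(\bar X))\big],\qquad \bar\pi_t(\psi)=\bar\rho_t(\psi)/\bar\rho_t(1). \tag{9}$$

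This filter solves the ordinary Kushner equation, driven by the actual observations:

$$d\bar\pi_t(\psi)=\bar\pi_t(\bar L\psi)\,dt+\big(\bar\pi_t(\psi h^\diamond)-\bar\pi_t(\psi)\bar\pi_t(h^\diamond)\big)\big(dz_t-\bar\pi_t(h^\diamond)\,dt\big). \tag{10}$$

Formula (9) with $(X,h)$ defines $\rho^0$ and $\pi^0$. With $(x,h)$ it defines $\rho$ and gives the true filter $\pi$, by the Kallianpur–Striebel formula. Finally, put

$$Y_t=\int_{t_0}^tK_\tau(t-s)\,dz_s,\qquad \hat h_t=h^\diamond-Y_t\,\Gamma(h,h), \tag{11}$$

and define $\hat\rho,\hat\pi$ by (9) with $\hat h_s(\bar X_s)$ in place of $h^\diamond(\bar X_s)$. The probability measures $\hat\pi_t$ solve (10) with sensor $\hat h_t$.

### 2.2 Accuracy of the filtering equations

Let $E^0$ denote expectation in the white-noise model, and $\operatorname{Cov}^0_t$ conditional covariance given $\mathcal Z_t$ in that model. Define

$$\Sigma_t(\phi)=\|K\|^2\,E^0\Big[\pi_t^0\big(\Gamma(h,\phi)\big)^2+\int_{t_0}^t\operatorname{Cov}_t^0\big(\phi(X_t),\Gamma(h,h)(X_s)\big)^2ds\Big]. \tag{12}$$

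By Jensen's inequality, $\Sigma_t(\phi)>0$ whenever $E\,\Gamma(h,\phi)(X_t)\ne0$.

**Theorem 1 (cost of the replacement).** *For every test function $\phi$ and every $p<\infty$,*

$$\sup_{t_0\le t\le T}\|\pi_t(\phi)-\bar\pi_t(\phi^\diamond)\|_{L^p}\le C\tau^{3/2}.$$

*For every $t\in(t_0,T]$,*

$$\lim_{\tau\to0}\tau^{-3}E|\pi_t(\phi)-\bar\pi_t(\phi^\diamond)|^2=\Sigma_t(\phi).$$

To describe the competitors, let $Q$ be the law under which $z$ is a Brownian motion. Every $\mathcal Z_t$-measurable estimator in $L^2(Q)$ has a Wiener expansion $\sum_nJ_n(k_n)$. Here $J_n$ is the iterated Itô integral over $\mathcal S_n=\{t_0<s_1<\dots<s_n<t\}$. Call a family of such estimators $\hat\phi_\tau$ *slow* if, for each $n\ge1$, its kernel $k_n^\tau$ is $C^1$ on $\mathcal S_n$ and

$$\sup\big\{|\nabla k_n^\tau(s)-\nabla k_n^\tau(s')|:\ s,s'\in\mathcal S_n,\ |s-s'|\le\tau\big\}\longrightarrow0. \tag{13}$$

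No uniformity in $n$ is required. Second derivatives of size $o(1/\tau)$ suffice.

**Theorem 2 (optimality).** *Fix $t\in(t_0,T]$. Every slow family satisfies*

$$\liminf_{\tau\to0}\tau^{-3}E|\pi_t(\phi)-\hat\phi_\tau|^2\ge\Sigma_t(\phi).$$

*The following families are slow, and their data may depend on $\tau$.*

*(a) The estimates $\tilde\pi_t(\tilde\phi)$ given by (9) for a time-homogeneous diffusion of any fixed dimension, with any law at $t_0$. Its coefficients, sensor $\tilde h$ and read-out $\tilde\phi$ must stay bounded in $C_b^\infty$. Markov chains with uniformly bounded jump rates, sensor and read-out are also allowed.*

*(b) The outputs $\Theta(\zeta_t)$ of recursions $d\zeta=a(\zeta)\,dt+b(\zeta)\,dz$ of any fixed dimension, with deterministic initial value and with $a,b,\Theta$ bounded in $C_b^\infty$.*

The estimator of Theorem 1 belongs to class (a), so it attains the bound. The next result shows that the single linear statistic $Y_t$ recovers the whole loss of order $\tau^3$.

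**Theorem 3 (passing the barrier).** *For every test function $\phi$ and every $p<\infty$,*

$$\sup_{t_0\le t\le T}\big\|\pi_t(\phi)-\hat\pi_t\big(\phi^\diamond-Y_t\Gamma(h,\phi)\big)\big\|_{L^p}\le C\tau^2 .$$

**Theorem 4 (failure of stochastic equivalence).** *Suppose that $K(0)\ne0$ and $\int_{t_0}^TE\,\Gamma(h,h)(X_t)\,dt>0$. Let $\tilde L$ be any operators with $\sup_x|\tilde Lh-L_0h|\le C\tau$. Let $\tilde\pi$ be an adapted probability-valued solution of (10), with $(\tilde L,h)$ in place of $(\bar L,h^\diamond)$ and with any initial law. Then*

$$\liminf_{\tau\to0}\ \tau^{-2}\sup_{t_0\le t\le T}\ \max_{\phi\in\{h,h^2,L_0h\}}E|\pi_t(\phi)-\tilde\pi_t(\phi)|^2>0 .$$

This covers the white-noise filter and every first-order correction of its Fokker–Planck operator.

### 2.3 Expansion of the conditional moments

The following result is proved in Appendix A.

**Proposition 5.** *Let $\psi_1,\dots,\psi_n$ range over a bounded subset of $C_b^\infty$, and let $t_0\le s_1<\dots<s_n\le T$. With $C$ independent of $n$ and of the times,*

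$$E\prod_j\psi_j(x_{s_j})=E\prod_j\psi_j^\diamond(\bar X_{s_j})-\sum_{j<l}K_\tau(s_l-s_j)M_{jl}+O(C^n\tau^2), \tag{14}$$

*where*

$$M_{jl}=\sum_iE\Big[G_i\psi_j(X_{s_j})\,G_i\psi_l(X_{s_l})\prod_{k\ne j,l}\psi_k(X_{s_k})\Big].$$

*Moreover, $E\prod_j\psi_j(X_{s_j})$ is Lipschitz in the times with constant $C^n$. It changes by $O(C^n\tau)$ if $X$ is replaced by $\bar X$, or if any of the $\psi_j$ are replaced by $\psi_j^\diamond$.*

Write $O_*(\tau^b)$ for a variable whose norm in each $L^p(Q)$, $p<\infty$, is at most $C_p\tau^b$ for $\tau\le\tau_p$, uniformly in $t$. By Jensen's inequality, $\rho_t(1)$, $\rho^0_t(1)$, $\bar\rho_t(1)$ and their reciprocals are $O_*(1)$. Since $\rho_t(1)$ is the density of the true observation law with respect to $Q$, such bounds also hold under the true law.

For $p\ge2$, hypercontractivity gives

$$\Big\|\sum_nJ_n(k_n)\Big\|_{L^p(Q)}\le\sum_n(p-1)^{n/2}\|k_n\|_{L^2(\mathcal S_n)}. \tag{15}$$

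As $|\mathcal S_n|\le T^n/n!$, kernels bounded by $C^{n+1}\tau^b$ sum to $O_*(\tau^b)$.

For a bounded deterministic function $c$, put $V_t(c)=\int_{t_0}^tc_sY_s\,dz_s$. By (5), both $Y_t$ and $V_t(c)$ are $O_*(\tau^{3/2})$. The stochastic Fubini theorem and (5) give $\int_{t_0}^tc_sY_s\,ds=O_*(\tau^2)$.

**Lemma 6.** *Uniformly over deterministic $a,c$ bounded by a fixed constant,*

$$\Lambda_t(a)Y_t=\sum_{n\ge1}J_n\Big(K_\tau(t-s_n)\prod_{i<n}a_{s_i}\Big)+O_*(\tau^2), \tag{16}$$

$$\Lambda_t(a)V_t(c)=\sum_{n\ge2}J_n\Big(\sum_{j<n}K_\tau(s_{j+1}-s_j)\,c_{s_{j+1}}\prod_{i\ne j,j+1}a_{s_i}\Big)+O_*(\tau^2). \tag{17}$$

*Proof.* Write $\Lambda=\Lambda(a)$; its kernels are $\prod_ia_{s_i}$. The series in (16) is therefore $\tilde Y_t=\int_{t_0}^tK_\tau(t-s)\Lambda_s\,dz_s$. Fix $t$ and put $y_r=\int_{t_0}^rK_\tau(t-s)\,dz_s$. Itô's formula for $\Lambda_ry_r$ gives

$$\Lambda_tY_t-\tilde Y_t=\int_{t_0}^ty_sa_s\Lambda_s\,dz_s+\int_{t_0}^tK_\tau(t-s)a_s\Lambda_s\,ds .$$

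We have $\int_{t_0}^t\|y_s\|_{L^p(Q)}^2ds\le C_p\int|u|K_\tau^2$. Both terms are thus $O_*(\tau^2)$, by (5) and the Burkholder inequality.

By Picard iteration, the series in (17) is the solution of $d\tilde V=(a\tilde V+c\tilde Y)\,dz$ with $\tilde V_{t_0}=0$. By Itô's formula, $\Lambda_t(V_t(c)-\int_{t_0}^tacY\,ds)$ solves the same equation with $\Lambda Y$ in place of $\tilde Y$. Now (16) and Gronwall's lemma give (17). ∎

**Proposition 7.** *With $a=h(X)$ and $c=\Gamma(h,h)(X)$,*

$$\rho_t(\phi)=\bar\rho_t(\phi^\diamond)-\mathbf E\Big[\Lambda_t(a)\big(Y_t\,\Gamma(h,\phi)(X_t)+V_t(c)\,\phi(X_t)\big)\Big]+O_*(\tau^2). \tag{18}$$

*The same holds with $\bar X$ in place of $X$, with $a=h^\diamond(\bar X)$, and with $\phi^\diamond$ as the factor multiplying $V_t(c)$.*

*Proof.* The $n$th kernel of $\rho_t(\phi)$ is $E[h(x_{s_1})\cdots h(x_{s_n})\phi(x_t)]$. Apply (14) with $s_{n+1}=t$. Its first term is the kernel of $\bar\rho_t(\phi^\diamond)$, and its remainder contributes $O_*(\tau^2)$.

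If $l\ge j+2$, integrating first in $s_{j+1}$ and then in $s_j$ gives

$$\int_{\mathcal S_n}K_\tau(s_l-s_j)^2ds\le\frac{T^{n-2}}{(n-2)!}\int_0^\infty uK_\tau(u)^2du .$$

These pairs contribute $O_*(\tau^2)$ in total, by (5) and (15).

In $M_{j,j+1}$, move the time $s_j$ to $s_{j+1}$. The Lipschitz bound and $|uK_\tau(u)|\le C\tau^2$ show that the kernel changes by $O(C^{n+1}\tau^2)$. The two differentiated factors merge into $\Gamma(h,\phi)(X_t)$ if $j=n$, and into $c_{s_{j+1}}$ otherwise. Lemma 6, applied to each path of $X$ and then averaged, gives (18).

For the second version, first make the stated replacements in the merged moments. They cost $O(C^{n+1}\tau)$ and are multiplied by $K_\tau=O(\tau)$. ∎

*Proof of Theorem 3.* Take $a=h^\diamond(\bar X)$ and $c=\Gamma(h,h)(\bar X)$. Then $\Lambda_t(a-cY)=\Lambda_t(a)e^{-w}$, where

$$w=V_t(c)-\int_{t_0}^tacY\,ds+\frac12\int_{t_0}^tc^2Y^2ds=V_t(c)+O_*(\tau^2).$$

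Under $Q$, $Y_s$ is centred Gaussian with variance $O(\tau^3)$. By Jensen's inequality, $E_Q\exp(\lambda\int Y^2)$ is bounded for each $\lambda$ once $\tau$ is small. Hence $\Lambda_t(a-cY)^{\pm1}$ and $\hat\rho_t(1)^{\pm1}$ are $O_*(1)$.

The inequality $|e^{-w}-1+w|\le w^2(1+e^{-w})$ now yields $\Lambda_t(a-cY)=\Lambda_t(a)(1-V_t(c))+O_*(\tau^2)$. Comparing with the second version of (18), we obtain

$$\hat\rho_t\big(\phi^\diamond-Y_t\Gamma(h,\phi)\big)=\rho_t(\phi)+O_*(\tau^2).$$

Divide by the same identity for $\phi=1$. ∎

*Proof of Theorem 1.* Put $e=\pi_t(\phi)-\bar\pi_t(\phi^\diamond)$. Proposition 5 and (15) give $\bar\pi_t(\phi^\diamond)=\pi_t^0(\phi)+O_*(\tau)$ and $\rho_t(1)=\rho_t^0(1)+O_*(\tau)$. Applying (18) to $\phi$ and to $1$, we find

$$\rho_t(1)\,e=-\mathbf E\big[F_1Y_t+F_2V_t(c)\big]+O_*(\tau^2), \tag{19}$$

where

$$F_1=\Lambda_t(h(X))\,\Gamma(h,\phi)(X_t),\qquad F_2=\Lambda_t(h(X))\big(\phi(X_t)-\pi^0_t(\phi)\big),\qquad c=\Gamma(h,h)(X).$$

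These three objects do not depend on $\tau$, and $F_1,F_2$ are bounded in every $L^p(Q)$ uniformly in the path. This proves the first assertion.

Next, for $t>t_0$, $F\in L^2(\mathcal Z_t,Q)$ and bounded deterministic $c,c'$, we claim that

$$\begin{aligned}\tau^{-3}E_Q[FY_t^2]&\to\|K\|^2E_QF,\qquad \tau^{-3}E_Q[FY_tV_t(c)]\to0,\\ \tau^{-3}E_Q[FV_t(c)V_t(c')]&\to\|K\|^2\,E_QF\int_{t_0}^tcc'\,ds .\end{aligned} \tag{20}$$

For $F=1$ this follows from the Itô isometry. Taking $F=\Lambda_t(b)$, with $b$ bounded and deterministic, amounts to shifting $dz$ by $b\,ds$. By (5), this shift changes $Y_t$ and $V_t$ by $O_*(\tau^2)$, so the limits are the same. These exponentials span a dense subspace of $L^2$, and the left sides of (20) are bounded by $C\|F\|_2$. The claim follows.

Finally, $Ee^2=E_Q[(\rho_t(1)e)^2/\rho_t^0(1)]+O(\tau^4)$. Insert (19), and write the square using two independent paths of $X$. By (20) and dominated convergence,

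$$\tau^{-3}Ee^2\to\|K\|^2E_Q\Big[\frac{(\mathbf EF_1)^2+\int_{t_0}^t(\mathbf E[F_2c_s])^2ds}{\rho_t^0(1)}\Big].$$

By the Kallianpur–Striebel formula, this is (12). ∎

### 2.4 Lower bounds

*Proof of Theorem 2.* **Step 1: the listed families are slow.** In case (b), let $\mathcal A$ be the generator of $\zeta$ under $Q$. Iterating Itô's formula gives the kernel

$$\big(e^{(s_1-t_0)\mathcal A}(b\cdot\nabla)e^{(s_2-s_1)\mathcal A}\cdots(b\cdot\nabla)e^{(t-s_n)\mathcal A}\Theta\big)(\zeta_{t_0}).$$

Its second derivatives are bounded uniformly in $\tau$.

In case (a), let $F$ be the numerator or denominator of the filter. Its kernels $k_n$ are products of semigroups and multiplications by $\tilde h$, applied to $\tilde\phi$ or $1$. Each time derivative inserts a generator. Thus $k_n$ and its first two derivatives are bounded by $C^{n+1}$. The Malliavin derivatives of $F$ are

$$D_s^nF=\sum_lJ_l\big(k_{n+l}(s\cup\cdot)\big),\qquad s\in\mathcal S_n,$$

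where $s\cup r$ is the increasing rearrangement of all the times.

The map $s\mapsto k_{n+l}(s\cup r)$ is Lipschitz, and at any given $s$ it is differentiable for almost every $r$. By (15), $s\mapsto D_s^nF$ is differentiable in every $L^p(Q)$, with bounded gradient. Suppose $|s-s'|\le\varepsilon$. The kernel gradients at $s$ and $s'$ differ by at most $C^{n+l+1}\varepsilon$, unless some $r_i$ is within $\varepsilon$ of some $s_j$. The exceptional $r$ have measure at most $2n\varepsilon T^{l-1}/(l-1)!$. So the gradient of $D_s^nF$ is $\frac12$-Hölder in every $L^p(Q)$, uniformly in $\tau$.

By the chain rule, $D_s^n\tilde\pi_t(\tilde\phi)$ is a polynomial in such derivatives and in the reciprocal of the denominator, which is $O_*(1)$. It therefore has the same regularity. Stroock's formula says that its $Q$-expectation is the $n$th kernel of $\tilde\pi_t(\tilde\phi)$. This proves (13).

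**Step 2: reduction to an orthogonality statement.** Keep $e$ as above and put $\delta=\bar\pi_t(\phi^\diamond)-\hat\phi_\tau$. This is a slow family, and the excess risk is $E(e+\delta)^2$. We may restrict attention to a sequence $\tau\to0$ on which the risk is $O(\tau^3)$. Then $E\delta^2=O(\tau^3)$, and by Theorem 1 it suffices to show that $E[e\delta]=o(\tau^3)$.

Hölder's inequality and the negative moments of $\rho_t(1)$ give $\|\delta\|_{L^{3/2}(Q)}\le C\tau^{3/2}$. Let $k_n$ now denote the kernels of $\delta$. From $\|k_n\|_2^2=E_Q[\delta J_n(k_n)]$ and (15) we get $\|k_n\|_2\le C_n\tau^{3/2}$.

By (19) and dominated convergence over paths, it remains to prove

$$E_Q[FY_t\delta]=o(\tau^3),\qquad E_Q[FV_t(c)\delta]=o(\tau^3) \tag{21}$$

for fixed $F\in L^6(\mathcal Z_t,Q)$ and fixed bounded $c$. Both expressions are at most $C\tau^3\|F\|_6$ in absolute value. Polynomials in the increments of $z$ are dense in $L^6$, so we may take $F$ to be one multiple integral with a bounded kernel.

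Apply the product formula for multiple integrals to $FY_t$ or $FV_t(c)$. Every contraction integrates $K_\tau$ against a bounded function and is $O(\tau^2)$. Each product therefore equals $J_n(w)+O_*(\tau^2)$ for some $n\ge1$, where

$$|w(s)|\le C\sum_{1\le i<j\le n+1}|K_\tau(s_j-s_i)|,\qquad s_{n+1}=t .$$

Let $\mathcal B_\lambda\subset\mathcal S_n$ be the set on which $s_{j+1}-s_j<\lambda\tau$ for some $1\le j\le n$. The Cauchy–Schwarz inequality gives

$$\big|E_Q[J_n(w)\delta]\big|\le C\tau^{3/2}\|k_n\|_{L^2(\mathcal B_\lambda)}+C\tau^3\Big(\int_\lambda^\infty K^2\Big)^{1/2}. \tag{22}$$

**Step 3: a slow kernel cannot concentrate on $\mathcal B_\lambda$.** Use the gaps $u_0=s_1-t_0$ and $u_j=s_{j+1}-s_j$ as coordinates. If $u_j<\lambda\tau$ and $\tau$ is small, another gap satisfies $u_i\ge(t-t_0)/2n$. Fix $\lambda'>\lambda$. Hold $u_i+u_j$ and the remaining gaps fixed, and let $u_j$ run over $(0,\lambda'\tau)$. For small $\tau$ this segment lies in $\mathcal S_n$.

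By (13), $k_n$ is within $o(\tau)$ of an affine function on the segment, uniformly over segments. On an interval, the maximum of the square of an affine function is at most four times its mean square. Hence

$$\int_0^{\lambda\tau}k_n^2\,du_j\le C\frac{\lambda}{\lambda'}\int_0^{\lambda'\tau}k_n^2\,du_j+o(\tau^3).$$

Integrate over the segments and sum over $i,j$. This gives $\limsup\tau^{-3}\|k_n\|^2_{L^2(\mathcal B_\lambda)}\le C\lambda/\lambda'$. Since $\lambda'$ is arbitrary, the limit is zero. In (22), divide by $\tau^3$ and let $\tau\to0$, then $\lambda\to\infty$. This proves (21). ∎

The replacement is also optimal as a statistical model of the observations.

**Corollary 8.** *Let $\mathcal H_\tau$ be the relative entropy of the true law of $z$ with respect to its law in a model of class (a). Then*

$$\liminf_{\tau\to0}\tau^{-3}\mathcal H_\tau\ge\frac12\int_{t_0}^T\Sigma_t(h)\,dt .$$

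*For the model $(\bar X,h^\diamond)$, the limit exists and equals the right side.*

*Proof.* The innovations representation and Girsanov's theorem give $\mathcal H_\tau=\frac12\int_{t_0}^TE|\pi_t(h)-\tilde\pi_t(\tilde h)|^2dt$. Apply Theorem 2 with Fatou's lemma, and Theorem 1 with dominated convergence. ∎

*Proof of Theorem 4.* Suppose the conclusion fails along a sequence. Put $r_t(\phi)=\tilde\pi_t(\phi)-\bar\pi_t(\phi^\diamond)$. By Theorem 1, $r_t(\phi)=o(\tau)$ for the three test functions. Here and below, estimates are in $L^2$ under the true law, uniformly in $t$.

Consider the gains $\tilde v=\tilde\pi(h^2)-\tilde\pi(h)^2$ and $\bar v=\bar\pi((h^\diamond)^2)-\bar\pi(h^\diamond)^2$. Since $(h^\diamond)^2=(h^2)^\diamond+\kappa\Gamma(h,h)+O(\tau^2)$,

$$\tilde v_t-\bar v_t=-\kappa\,\bar\pi_t(\Gamma(h,h))+o(\tau). \tag{23}$$

Subtract the two Kushner equations and use (2). This gives $dr_t(h)=b_t\,dt+(\tilde v_t-\bar v_t)\,d\eta_t$, with

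$$b_t=\tilde\pi_t(\tilde Lh)-\bar\pi_t(\bar Lh^\diamond)+\tilde v_t\big(h(x_t)-\tilde\pi_t(h)\big)-\bar v_t\big(h(x_t)-\bar\pi_t(h^\diamond)\big)=O(\tau).$$

Itô's formula then yields

$$\int_{t_0}^TE(\tilde v_t-\bar v_t)^2dt=E\,r_T(h)^2-E\,r_{t_0}(h)^2-2\int_{t_0}^TE[r_t(h)b_t]\,dt=o(\tau^2).$$

But Theorem 1 and Proposition 5 give $E\,\bar\pi_t(\Gamma(h,h))=E\,\Gamma(h,h)(X_t)+O(\tau)$. By (23), Jensen's inequality and the hypotheses, the left side is at least a positive multiple of $\tau^2$. This is a contradiction. ∎

## 3. A scalar Duffing system driven by the Ornstein–Uhlenbeck process

For $d=m=1$, the replacement is the Stratonovich equation $d\bar X=f^\diamond(\bar X)\,dt+g(\bar X)\circ dW$, with $W$ a Brownian motion. Wherever $g\ne0$,

$$f^\diamond=f-\frac\kappa2g^2g'\Big(\frac fg\Big)'-\frac\kappa2g^3\Big(\frac fg\Big)'',\qquad \psi^\diamond=\psi-\frac\kappa2\,g\,(g\psi')'. \tag{24}$$

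The drift $f^\diamond$ is the one in equation (8) of Nagarsheth *et al.* (2019). The optimal replacement omits their correction of the noise coefficient, and instead corrects the sensor and the read-out.

Their equation (7) reads this drift in the Itô sense, which loses the Itô–Stratonovich term. Their Appendix A retains that term. The Fokker–Planck operator given there is the adjoint of $L_0+\kappa[G,A]G$, and Theorem 4 applies to it.

For the Ornstein–Uhlenbeck process, $R(u)=K(u)=\frac12e^{-|u|}$. Thus $\kappa=\tau/2$, $\|K\|^2=1/8$, and

$$dY_t=-\tau^{-1}Y_t\,dt+\frac\tau2\,dz_t .$$

Take the Duffing coefficients $f=\alpha x+\beta x^3$, $g=\sigma x$ and $h=x$, cut off outside a bounded interval so that (H1) holds. Within that interval,

$$f^\diamond=\alpha x+\beta(1-\tau\sigma^2)x^3,\qquad h^\diamond=\Big(1-\frac{\tau\sigma^2}4\Big)x,\qquad \hat h_t=h^\diamond-\sigma^2Y_t\,x^2 .$$

Here the filter of Theorem 3 consists of one scalar Kushner equation and one linear recursion.

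## 4. A linear test case

The stationary system $\dot x=-ax+\xi$, with $a>0$, $h(x)=x$ and Ornstein–Uhlenbeck noise, lies outside the hypotheses. It can be solved directly, and so gives an independent check of (12).

Put $b=\sqrt{1+a^2}$. Factorizing the observation spectrum $1+(\omega^2+a^2)^{-1}(1+\tau^2\omega^2)^{-1}$ gives the whitening filter

$$\mathcal W(p)=\frac{(p+a)(1+\tau p)}{(p+b_\tau)(c_\tau+\tau p)},\qquad b_\tau=b+O(\tau^2),\qquad c_\tau=1-\frac{\tau^2}2+O(\tau^4).$$

A model with whitening filter $\tilde{\mathcal W}$ has excess risk $\frac1{2\pi}\int|1-\tilde{\mathcal W}/\mathcal W|^2(i\omega)\,d\omega$.

In this example (24) leaves the white-noise model unchanged, so $\tilde{\mathcal W}=(p+a)/(p+b)$. Its excess risk is asymptotic to $\tau^3/8$. This agrees with (12), since $\Gamma(h,h)=1$.

The stochastically equivalent model has noise intensity $1-a\tau$, which replaces $b$ by $\sqrt{b^2-a\tau}$. Its excess risk is asymptotic to $a^2\tau^2/(8b^3)$. For this system, matching the Fokker–Planck equation is worse than ignoring the colour.

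## 5. Conclusion

Under (H1)–(H3), the least excess risk of a slow estimator is $\Sigma_t(\phi)\tau^3+o(\tau^3)$, and an ordinary Kushner filter on the original state space attains it. Its coefficients are fixed by the multi-time law of the signal. One linear smoothing of the observations lowers the excess to $O(\tau^4)$.

The constants depend on the horizon. Infinite horizons, unbounded coefficients and non-Gaussian noise are not treated. Assumption (H3) is used only to realize $L_0+\tau L_1$, up to $O(\tau^2)$, as a diffusion generator. When $\gamma>0$, formula (8) contains a negative diffusion along the brackets, which the original noise must absorb.

**Appendix A:** *The multi-time correlation functions*

Let $\Phi_{r,s}$ be the flow of (1), and put $U_{r,s}\psi=\psi\circ\Phi_{r,s}$ and $H_s=A+\sum_j\xi_s^jG_j$. Then $\partial_sU_{r,s}=U_{r,s}H_s$ and $\partial_rU_{r,s}=-H_rU_{r,s}$.

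Let $O_1,\dots,O_n$ be differential operators with $C_b^\infty$ coefficients, functions being operators of order zero. For $0\le r_1<\dots<r_n\le T$, define the *word*

$$\langle O_1(r_1)\cdots O_n(r_n)\rangle=\int U_{0,r_1}O_1U_{r_1,r_2}O_2\cdots U_{r_{n-1},r_n}O_n1\,d\mu .$$

The *letters* $O_j$ are always arranged in time order, however they are written. Let $\langle\cdots\rangle_0$ be the same expression with $e^{(s-r)L_0}$ in place of $U_{r,s}$.

Call a noise *admissible* if its components are independent, centred, stationary and Gaussian, with a common continuous covariance $S$ satisfying

$$\int S=1,\qquad\int|S|\le c_0,\qquad\int|uS(u)|\,du\le c_0\tau .$$

By Duhamel's formula, differentiating a word with respect to $\xi^j_u$ inserts the letter $G_j(u)$. Words and their derivatives grow at most exponentially in $\|\xi\|_{L^1}$. Gaussian integration by parts therefore gives Novikov's formula

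$$E\big[\xi_r^j\langle\cdots\rangle\big]=\int_0^TS(r-u)\,E\langle G_j(u)\cdots\rangle\,du. \tag{A1}$$

**Lemma A.** *Consider admissible noises and words with $n$ letters of total order at most $\ell$. Let $\Pi$ be the product, over the letters, of the $C_b^{\ell'}$ norms of their coefficients, where $\ell'$ is large enough in terms of $\ell$. With $C$ independent of $n$ and of the noise:*

*(i) $E|\langle\cdots\rangle|+|\langle\cdots\rangle_0|\le C^n\Pi$;*

*(ii) $E\langle\cdots\rangle$ and $\langle\cdots\rangle_0$ are Lipschitz in the times with constant $C^n\Pi$, as long as the order of the letters is unchanged;*

*(iii) $|E\langle\cdots\rangle-\langle\cdots\rangle_0|\le C^n\Pi\,\tau$.*

*Proof.* Two published results are needed.

First, take a continuous centred Gaussian process with independent components, whose covariance has two-dimensional total variation at most $v$. Let $\mathcal N$ be the least number of consecutive intervals covering $[0,T]$ on each of which its rough path lift has $5/2$-variation norm at most $\alpha$. There are $\alpha,c,C>0$, depending only on $v$ and the dimension, such that $P(\mathcal N>r)\le Ce^{-cr^2}$. This is due to Cass, Litterer and Lyons (2013); the uniform form is in Friz and Riedel (2013, Lemma 5, Corollary 2 and Remark 2).

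Second, for $C_b^\infty$ vector fields, each spatial derivative of the flow is bounded, uniformly in the starting point, in terms of the rough path norm of the driver (Friz and Victoir 2010, Chapter 11). The drift is included by adjoining time to the driver.

Apply these results to $\int_0^\cdot\xi$, for which $v\le c_0T$. By the chain rule,

$$\mathcal M:=1+\sup_{r\le s}\max_{1\le k\le\ell}\|\nabla^k\Phi_{r,s}\|_\infty\le C^{\mathcal N+1}.$$

Thus all moments of $\mathcal M$ are bounded uniformly over admissible noises.

(i) At most $\ell$ letters have positive order. Between them, the word consists of operators $v\mapsto(v\circ\Phi_{r,s})\prod_j\psi_j\circ\Phi_{r,r_j}$. By the Leibniz rule, each has norm at most $C^n\mathcal M^\ell\prod_j\|\psi_j\|_{C_b^\ell}$ on $C_b^\ell$. This proves the first bound. The second holds because $e^{uL_0}$ is bounded on $C_b^\ell$ for $u\le T$.

(ii) Differentiating in the time of a letter $O(r)$ replaces it by $[H_r,O]$. Use (A1) and (i). For $\langle\cdots\rangle_0$, the new letter is $[L_0,O]$.

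(iii) Replace the flows by semigroups one at a time, starting from the right. Suppose everything to the right of $U_{a,b}$ has become a deterministic function $v$. Put $v_s=e^{(b-s)L_0}v$, and let $\Theta(s)$ be the expected word with $U_{a,s}v_s$ in place of $U_{a,b}v$. By (A1),

$$\Theta'(s)=\sum_i\Big\{\int_0^sS(s-r)\,E\langle\cdots G_i(r)\,(G_iv_s)(s)\rangle\,dr-\frac12E\langle\cdots(G_i^2v_s)(s)\rangle\Big\}.$$

For $a<r<s$, the two expectations differ by at most $C^n\Pi(s-r)$, by (ii). Since $\int_0^\infty S=\frac12$,

$$|\Theta'(s)|\le C^n\Pi\Big(\tau+\int_{s-a}^\infty|S|\Big).$$

Integrate over $s$ and sum over the $n$ replacements. ∎

*Proof of Proposition 5.* Write $\Psi=\psi_1(s_1)\cdots\psi_n(s_n)$, so that the left side of (14) is $E\langle\Psi\rangle$.

We first record a consequence of the lemma. For vector fields $O,O'$ and an even integrable function $w$,

$$\iint_{[0,T]^2}w(r-u)E\langle O(r)O'(u)\Psi\rangle\,dr\,du=\frac{\int w}2\int_0^TE\langle(OO'+O'O)(u)\Psi\rangle\,du+O\Big(C^n\int|vw(v)|\,dv\Big). \tag{A2}$$

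Indeed, fix $v=r-u$. By (ii), moving $r$ to $u$ costs $C^n|v|$, unless one of $0,T,s_1,\dots,s_n$ lies between them. The exceptional $u$ have measure at most $(n+2)|v|$, and there (i) applies.

**Step 1: interpolation.** For $0<\varepsilon<\tau$ and $0\le\theta\le1$, let $E_\theta$ refer to the noise with covariance $S_\theta=\theta R_\tau+(1-\theta)R_\varepsilon$. These noises are admissible with a common $c_0$.

Put $\tilde K=K_\tau-K_\varepsilon$. The corners of the two functions at zero cancel, so $\tilde K\in C^2(\mathbb R)$ and $\tilde K''=R_\tau-R_\varepsilon$. Also, $\tilde K$ satisfies the upper bounds in (5).

Let $q_i(r,u)=\langle G_i(r)G_i(u)\Psi\rangle$ on $[0,s_n]^2$, and set it to zero elsewhere. Gaussian interpolation and two integrations by parts give

$$\partial_\theta E_\theta\langle\Psi\rangle=\frac12\sum_iE_\theta\iint\tilde K''(r-u)\,q_i\,dr\,du=-\frac12\sum_iE_\theta\iint\tilde K(r-u)\,d_rd_uq_i. \tag{A3}$$

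**Step 2: the measure $d_rd_uq_i$.** Consider a word as a function of the time $r$ of an inserted letter $G_i$. Its derivative has an absolutely continuous part, obtained by inserting $[H_r,G_i]$. It has an atom at $0$, obtained by placing $G_i$ first. It also has an atom at the time of each other letter $O$, obtained by replacing $O$ with $[O,G_i]$. The last rule includes the jump to zero at $s_n$, because $G_i1=0$.

Apply these rules in $u$ and then in $r$, using $[G_i,G_i]=0$ and $[\psi,G_i]=-G_i\psi$. The measure $d_rd_uq_i$ consists of the following parts.

1. The density $\langle[H_r,G_i](r)\,[H_u,G_i](u)\,\Psi\rangle\,dr\,du$.
2. The measure $\langle[G_i,[G_i,H_u]](u)\,\Psi\rangle\,du$ on the diagonal.
3. The atom $\langle G_i^2(0)\Psi\rangle$ at $(0,0)$, and atoms at $(s_j,s_j)$ in which $\psi_j$ becomes $G_i^2\psi_j$.
4. Atoms at $(s_j,s_l)$, $j\ne l$, in which $\psi_j,\psi_l$ become $G_i\psi_j,G_i\psi_l$.
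5. Atoms at $(0,s_j)$ and $(s_j,0)$, and densities on the lines where one coordinate belongs to $\{0,s_1,\dots,s_n\}$.

In part 5, the expected atoms and densities are $O(C^n)$, by (A1) and (i). Since $s_j\ge t_0$, both $\tilde K(s_j)$ and $\int|\tilde K|$ are $O(\tau^2)$. This part therefore contributes $O(C^n\tau^2)$ to (A3).

In part 1, integrate the explicit factors of $\xi$ by parts. Every resulting term is $O(C^n)$, except the direct pairing of $\xi_r$ with $\xi_u$. The expected density is thus

$$S_\theta(r-u)\sum_jE_\theta\langle[G_j,G_i](r)\,[G_j,G_i](u)\,\Psi\rangle+O(C^n).$$

Use (A2) with $w=\tilde KS_\theta$. The total error is $O(C^n\tau^2)$.

In part 2, use (A1) and then (A2) with $w=S_\theta$. After summing over $i$, the expected mass is $\int_0^TE_\theta\langle N(u)\Psi\rangle\,du+O(C^n\tau)$, with $N$ as in (8).

All the retained terms carry a factor $O(\tau)$. By (iii), we may replace $E_\theta\langle\cdots\rangle$ by $\langle\cdots\rangle_0$ in them, at cost $O(C^n\tau^2)$.

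Now integrate (A3) in $\theta$ and let $\varepsilon\to0$. The value at $\theta=0$ tends to $\langle\Psi\rangle_0$, by (iii) with $\varepsilon$ in place of $\tau$. Moreover, $\tilde K\to K_\tau$ uniformly, and

$$\int_0^1\!\!\int\tilde KS_\theta\,du\,d\theta=\frac12\int(K_\tau-K_\varepsilon)(R_\tau+R_\varepsilon)\longrightarrow\gamma\tau .$$

Let $\Psi_j$ denote $\Psi$ with $\psi_j$ replaced by $\Delta\psi_j$. We have proved that

$$\begin{aligned}E\langle\Psi\rangle={}&\langle\Psi\rangle_0+\tau\int_0^T\langle L_1(u)\Psi\rangle_0\,du-\frac\kappa2\sum_i\langle G_i^2(0)\Psi\rangle_0-\frac\kappa2\sum_j\langle\Psi_j\rangle_0\\&-\sum_{j<l}K_\tau(s_l-s_j)M_{jl}+O(C^n\tau^2).\end{aligned} \tag{A4}$$

**Step 3: the Markov side.** Taylor's formula and the initial condition of $\bar X$ give

$$E\,v(\bar X_{t_0})=\int\big(e^{(t_0-\kappa)\bar L}v\big)(x+\kappa f(x))\,\mu(dx)=\int\Big(1-\frac\kappa2\sum_iG_i^2\Big)e^{t_0\bar L}v\,d\mu+O\big(\tau^2\|v\|_{C_b^4}\big).$$

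Write $E\prod_j\psi_j^\diamond(\bar X_{s_j})$ as a product of semigroups and multiplications, and insert this identity. Expand $\psi_j^\diamond=\psi_j-\frac\kappa2\Delta\psi_j$, and apply Duhamel's formula twice to $\bar L=L_0+\tau L_1+O(\tau^2)$.

The terms of orders zero and one form the first line of (A4). The remainder is $\tau^2$ times $O(n^2)$ words, or time integrals of words, of bounded total order built from the two semigroups. It is $O(C^n\tau^2)$, as in (i). This proves (14).

The same expansion, stopped at first order, gives the $O(C^n\tau)$ assertions. The Lipschitz assertion is (ii). ∎
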